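# Perfect Protection Problem with Known, Unknown and Uncertain Line Reactances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sou and Lu showed that the bus sets which perfectly protect a fully measured power network are its relaxed connected dominating sets, whatever the line reactances are. This paper asks what remains of this independence, and of the branchwidth algorithm based on it, when some buses are known to have zero injection. Independence holds in a network and all its connected spanning subnetworks if and only if the network has no $K_{2,3}$ minor. In general, the cost of optimal design at branchwidth $k$ depends on what is known about the reactances. If they are known exactly, $2^{O(k)}|E|$ arithmetic operations suffice, without planarity or genericity. If they are unknown, the problem is $\Sigma_2^p$-complete, and under the Exponential Time Hypothesis the optimal dependence on $k$ is $2^{2^{\Theta(k)}}$ for planar graphs and $2^{2^{\Theta(k\log k)}}$ for general graphs. If they are known up to a small tolerance, the problem is coNP-hard already for $k\le 7$.

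## I. Introduction

The operator of a power network estimates its state from remote measurements. An adversary who alters these measurements consistently with the network equations is not noticed by residual tests [2]. Dán and Sandberg [3] asked for the fewest buses whose measurements must be authenticated to exclude all such attacks. Sou and Lu [1] proved that, under full measurement, a bus set achieves this exactly when its incident lines form a connected spanning subgraph. They called these sets relaxed connected dominating sets (RCDS); they are also known as weakly connected dominating sets [4]. For planar networks, [1] finds a minimum RCDS in time single exponential in the branchwidth.

No reactance appears in this characterization, so a design stays valid when the line data are wrong or change. The model assumes, however, that the injection at any unprotected bus can be falsified. A bus without load or generation has injection zero, and the operator knows this for free. Such buses can make protection much cheaper, but they bring the reactances back. It is well known that the resulting rank condition can depend on the line parameters. The usual response is to require it only for *almost all* reactances. This is topological observability [5], for which Sou [6] gives exact integer programs for protection placement. Power domination [7] instead uses a propagation rule, which is independent of the reactances but is only a sufficient condition.

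This paper asks when the reactances matter, and what it costs not to know them. The first question is answered by one excluded minor, $K_{2,3}$ (Proposition 2). The second is answered in Table I, which gives the dependence on the branchwidth $k$. The first three lower bounds assume the Exponential Time Hypothesis (ETH), under which 3-SAT with $N$ variables has no $2^{o(N)}$ algorithm.

**Table I: Complexity of minimum perfect protection**

| Reactances | Upper bound | Lower bound |
|---|---|---|
| known | $2^{O(k)}$ (Prop. 7) | no $2^{o(k)}$ (Remark 2) |
| unknown, planar graph | $2^{2^{O(k)}}$ (Prop. 9) | no $2^{2^{o(k)}}$ (Prop. 5) |
| unknown, any graph | $2^{2^{O(k\log k)}}$ (Prop. 8) | no $2^{2^{o(k\log k)}}$ (Prop. 4) |
| in narrow intervals | | coNP-hard for $k\le7$ (Prop. 6) |

To our knowledge these propositions are new, but several ideas behind them are not. Proposition 2 is in the spirit of Duffin's theorem on resistance-independent current directions [8], and of the rank results for circular planar networks in [9]. Our sign conditions are relatives of L-matrices [10] and betweenness constraints [11], both of which lead to hard recognition problems. Proposition 7 applies Lovász's exterior algebra argument [12] in the manner of representative-set dynamic programming [13], [14]. The saving for planar graphs rests on a counting theorem of Bonamy et al. [15], who found a similar gap, one exponential lower, for directed feedback vertex set. Letting a universal player name a clause with few variables comes from [16], and a tight bound of the form $2^{2^{\Theta(k\log k)}}$ was previously obtained for a cycle hitting and packing problem [17]. Proposition 6 is a bounded-width network analogue of the hardness of interval matrix nonsingularity [18].

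**Outline:** Section II describes the model. Section III gives its combinatorial formulations, the excluded minor characterization and the lower bounds. Section IV reviews decompositions, and Section V presents the algorithms. Section VI works out an example. A counting lemma is proved in the Appendix.

## II. Application motivations

A power network is a simple connected graph $G=(V,E)$ with $n\ge3$ buses. Each line $uv$ has a susceptance $b_{uv}>0$, the reciprocal of its reactance. In the DC model, an undetectable attack is described by fictitious phase angles $\theta\in\mathbb R^V$. It adds $b_{uv}(\theta_u-\theta_v)$ to the measured flow from $u$ to $v$, and it adds the sum of these terms over $v$ to the measured injection at $u$. The attack is nonzero exactly when $\theta$ is not constant.

Let $D\subseteq V$ be the set of protected buses, and let $I_D$ be the set of lines with an end in $D$. Let $Z\subseteq V$ be the given set of zero-injection buses. There are two protection rules.

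**(P1)** Measurements at a protected bus cannot be altered:
$$\theta_u=\theta_v\qquad\text{for all } uv\in I_D. \tag{1}$$

**(P2)** The injection at a zero-injection bus cannot be altered:
$$\sum_{v:\,zv\in E} b_{zv}(\theta_z-\theta_v)=0\qquad\text{for all } z\in Z. \tag{2}$$

An ***attack*** is a nonconstant solution of (1) and (2). The set $D$ is ***$b$-perfect*** if there is no attack. It is ***universal*** if it is $b$-perfect for every positive vector $b$. The set $V$ is always universal, and we seek sets of minimum cardinality. For $Z=\emptyset$, both notions say that $(V,I_D)$ is connected, which is the RCDS condition of [1].

## III. Problem formulations and complexity

### A. Sign formulation

Given $\theta$, call a bus ***flat*** if all its neighbors have the same value as it has. Call it ***intermediate*** if it has both a strictly higher and a strictly lower neighbor. Equation (1) says that every bus of $D$ is flat.

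**Proposition 1.** A set $D$ fails to be universal if and only if there is a nonconstant $\theta$ for which every bus of $D$ is flat and every bus of $Z$ is flat or intermediate.

*Proof.* Necessity follows from (1), (2) and $b>0$. Conversely, let such a $\theta$ be given. Orient each line with unequal ends from its higher end to its lower end. The resulting digraph is acyclic.

Extend each arc to a maximal directed path. The ends of this path are neither flat nor intermediate, so they lie outside $Z$. Send one unit of flow along each of these paths. The total flow $f$ is positive on every arc and is conserved at every bus of $Z$. Put $b_{uv}=f_{uv}/(\theta_u-\theta_v)$ on the arcs and $b_{uv}=1$ on the other lines. Then (2) holds. ∎

### B. Networks in which the reactances are irrelevant

The following lemma is proved in the Appendix.

**Lemma 1.** Let $G$ be a connected graph with no $K_{2,3}$ minor. Let $F\subseteq E$ be such that $(V,F)$ has $p\ge2$ components, called islands. Let $\theta$ be constant on each island, with different values on different islands. If $R$ is a set of intermediate buses and no line of $F$ has both ends in $R$, then $|R|\le p-2$.

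In the next statement, the spanning subgraphs are the networks that can result from line outages.

**Proposition 2.** The following conditions on $G$ are equivalent.

1. $G$ has no $K_{2,3}$ minor.
2. In every connected spanning subgraph of $G$, and for all $Z$ and $D$, the set $D$ is $b$-perfect either for every positive $b$ or for none.

*Proof.* Assume 1). Subgraphs inherit this condition, so it suffices to treat $G$ itself. Let $\theta$ be an attack for some $b$. Let $D'\supseteq D$ be the set of all flat buses, and put $F=I_{D'}$ and $R=Z\setminus D'$.

The vector $\theta$ is constant on the islands of $F$, so there are $p\ge2$ islands. The buses of $R$ are intermediate, and no line of $F$ joins two of them. They stay intermediate when the island values are perturbed slightly so as to become distinct. Lemma 1 therefore gives $|R|\le p-2$.

Now let $b'$ be any positive vector. The vectors that are constant on islands form a space of dimension $p$. They satisfy (1), and they satisfy (2) at the buses of $Z\cap D'$. At most $p-2$ equations remain. The solution space thus has dimension at least two and contains a nonconstant vector. This proves 2).

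Assume that 1) fails. Since $K_{2,3}$ has maximum degree three, $G$ contains a subdivision of it. That is, two buses $z_1,z_2$ are joined by internally disjoint paths $P_1,P_2,P_3$, each with an interior bus. Extend their union to a connected spanning subgraph without creating new cycles. Choose $u_i$ interior to $P_i$ for $i=1,2$. Let $Z=V\setminus\{u_1,u_2\}$, and let $D$ be the interior of $P_3$.

Applying (2) from the leaves inward shows that a solution is constant on each attached tree. By (1) it is constant on $P_3$, and we normalize it to be zero there. Let $r_{ij}$ be the total reactance along $P_i$ from $u_i$ to $z_j$. Eliminating the other interior buses leaves
$$\theta_{u_1}/r_{1j}+\theta_{u_2}/r_{2j}=0,\qquad j=1,2 .$$
An attack exists exactly when $r_{11}r_{22}=r_{12}r_{21}$. This holds for some reactances and fails for others. ∎

**Remark 1.** In particular, in every outerplanar network a design that works for one choice of reactances works for all of them. □

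### C. Averaging system formulation

An ***averaging system*** consists of real variables and constraints $(U;S)$, where $U$ and $S$ are disjoint nonempty sets of variables. The constraint requires that

- all variables in $U$ have a common value $t$, and
- the values in $S$ either all equal $t$, or include one above $t$ and one below $t$.

We write $(u;S)$ when $U=\{u\}$. Thus $(u;\{v,w\})$ says precisely that $\operatorname{sgn}(v-u)=-\operatorname{sgn}(w-u)$.

The system also has $N\geq 0$ ***switches***, one for each of $N$ Boolean variables. If the $i$-th Boolean variable has literals $\ell$ and $\bar\ell$, its switch names three real variables $s_\ell,s_{\bar\ell},o_i$. A truth assignment $\alpha$ adds the equation $s_\ell=o_i$ for the true literal $\ell$. Note that negating all values preserves solutions.

The ***incidence graph*** joins each constraint and each switch to its variables. It is connected in all our constructions. We turn it into a power network as follows.

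- Each variable becomes a bus with two pendant neighbors.
- Each constraint $(U;S)$ becomes a bus that is adjacent to the buses of $U$ and is joined to each bus of $S$ by a path of length two. These constraint buses form $Z$.
- Each switch becomes two adjacent buses $t_\ell,t_{\bar\ell}$ with two common neighbors of degree two. Paths of length two join $t_\ell$ to $s_\ell$ and $o_i$, and join $t_{\bar\ell}$ to $s_{\bar\ell}$ and $o_i$.

This construction preserves planarity, and it increases size and treewidth by at most a constant factor. Let $\kappa$ be the number of real variables plus $N$. Let $D_\alpha$ consist of all variable buses and the buses $t_\ell$ with $\ell$ true under $\alpha$.

**Proposition 3.** Every set of at most $\kappa$ buses that is $b$-perfect for some $b$ has the form $D_\alpha$. The set $D_\alpha$ is universal if and only if the system has only constant solutions under $\alpha$.

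*Proof.* If neither a bus nor any of its neighbors belongs to $D\cup Z$, the indicator vector of that bus is an attack. Hence $D$ must dominate the two pendant neighbors of each variable and the two common neighbors in each switch.

This gives $\kappa$ disjoint groups that $D$ must meet: three buses for each variable and four for each switch. So $D$ has exactly one bus in each group. That bus must dominate both special buses of its group, so it is the variable bus, or one of $t_\ell,t_{\bar\ell}$. Thus $D=D_\alpha$.

For $D_\alpha$, equation (1) says exactly the following:

- each pendant bus and each midpoint of a path has the value of its adjacent variable bus;
- each constraint bus has the value of every member of its set $U$;
- for each true $\ell$, the bus $t_\ell$, its neighbors, $s_\ell$ and $o_i$ share one value.

Consequently $\theta$ is determined by its values on the variables and takes no other values. A constraint bus is flat or intermediate exactly when its constraint holds. Proposition 1 completes the proof. ∎

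### D. Lower bounds

We use the fact that branchwidth is at most treewidth plus one [19]. Formulas in 3-CNF have $N$ variables and $m=O(N^3)$ clauses.

**Proposition 4.** Under ETH, a minimum universal set cannot be found in time $2^{2^{o(k\log k)}}n^{O(1)}$, where $k$ is the branchwidth.

*Proof.* Given a 3-CNF formula, take the least $h\ge2$ with $h!\ge m$. Assign a clause $C_\pi$ to each permutation $\pi$ of $\{1,\dots,h\}$, so that every clause is used.

Introduce variables $o,a,a',x_1,\dots,x_h$, and a variable $s_\ell$ for every literal. All switches use $o_i=o$. For all $j$ and $\ell$, impose
$$(o;\{a,a'\}),\qquad (x_j;\{o,a\}),\qquad (o;\{a,a',s_\ell\}). \tag{3}$$
For each pair $(\pi,\ell)$ with $\ell\in C_\pi$, introduce fresh variables $d_1,\dots,d_{h-1}$ and impose
$$(x_{\pi(j+1)};\{x_{\pi(j)},d_j\})\qquad(1\le j<h), \tag{4}$$
$$(o;\{a,d_1,\dots,d_{h-1},s_\ell\}). \tag{5}$$
We claim that there is a nonconstant solution under $\alpha$ if and only if $\alpha$ falsifies a clause.

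Consider a solution. If $a=o$, then (3) and (4) make all variables equal. Otherwise we may assume $a>o$, and then $o<x_j<a$ for all $j$. Choose $\pi$ with $x_{\pi(1)}\le\dots\le x_{\pi(h)}$. For each pair $(\pi,\ell)$, constraint (4) gives $d_j\ge x_{\pi(j+1)}>o$. Then (5) forces $s_\ell<o$. So every literal of $C_\pi$ is false.

Conversely, suppose that $\alpha$ falsifies $C_\pi$. Put $o=0$, $a=h+1$, $a'=-1$ and $x_{\pi(j)}=j$. Put $s_\ell=0$ for true literals and $s_\ell=-1$ for false ones. For each pair $(\rho,\ell)$, put $d_j=h+1$ if $x_{\rho(j)}<x_{\rho(j+1)}$, and $d_j=-1$ otherwise. Then (3) and (4) hold. Constraint (5) holds because some $d_j$ is negative when $\rho\ne\pi$, and $s_\ell$ is negative when $\rho=\pi$. This proves the claim.

By Proposition 3, a universal set of size at most $\kappa$ exists exactly when the formula is satisfiable. The network has polynomial size, since $h!\le hm$. Deleting $o,a,a',x_1,\dots,x_h$ from the incidence graph leaves a forest, so $k=O(h)$. Since $h\log h=O(\log N)$, the excluded running time would decide 3-SAT in time $2^{N^{o(1)}}$. ∎

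For planar graphs, signs must be carried across other variables without crossing edges. The next proof provides a way to do so.

**Proposition 5.** Deciding whether there is a universal set of at most a given size is $\Sigma_2^p$-complete, even for planar graphs. Under ETH, the planar problem cannot be solved in time $2^{2^{o(k)}}n^{O(1)}$.

*Proof.* Only the order of the values matters in Proposition 1, so one may take $\theta\in\{1,\dots,n\}^V$. This gives membership in $\Sigma_2^p$.

*Step 1: the source problem.* We reduce from sentences
$$\exists\alpha\in\{0,1\}^N\ \ \forall\beta\in\{+1,-1\}^h\ \ \Psi(\alpha,\beta), \tag{6}$$
where $N,h\ge1$, the formula $\Psi$ is in disjunctive normal form, and each term contains at most one literal of $\alpha$.

Without the last restriction, deciding (6) is $\Sigma_2^p$-complete [20]. To enforce it, replace each $\alpha_i$ by a new universal variable, and add the two terms which say that this copy differs from $\alpha_i$.

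Also, 3-SAT reduces to (6) with $h=O(\log N)$. Assign a clause $C_\sigma$ to each $\sigma\in\{+1,-1\}^h$ so that every clause is used, and take the terms $\ell\wedge(\beta=\sigma)$ for $\ell\in C_\sigma$.

For both claims it therefore suffices to construct a planar system of polynomial size and treewidth $O(h)$ with the following property: it has a nonconstant solution under $\alpha$ if and only if $\Psi(\alpha,\beta)$ is false for some $\beta$.

*Step 2: rails.* Draw horizontal rails $0,\dots,h+1$ from top to bottom. Some constraints will lie on rails, cutting them into segments. Each segment is a variable, and a constraint on a rail has both adjacent segments in its set $U$. Hence all segments of rail $j$ have a common value $x_j$. Put
$$o=x_{h+1},\qquad \delta_j=\operatorname{sgn}(x_j-x_{j+1})\quad(0\le j\le h).$$
The constraints on the bottom rail are called tests.

*Step 3: wires.* A wire from rail $j\le h$ runs down to one test. It has a private variable $o'$, which is added to the set $U$ of that test, so that $o'=o$. Let $y_j$ be the segment of rail $j$ where the wire starts. For $i=j+1,\dots,h$, the wire has fresh variables $y_i,w_i$ between rails $i$ and $i+1$, and constraints
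$$(x_i;\{y_{i-1},y_i\}),\qquad (y_i;\{x_i,w_i\}),\qquad (y_i;\{x_{i+1},w_i\}). \tag{7}$$
The first constraint lies on rail $i$, where the wire crosses it. In the other two, $x_i$ and $x_{i+1}$ denote the segments immediately to the left of the wire, except that $x_{h+1}$ denotes $o'$. The output of the wire is either $y_h$, or a fresh variable $y'$ subject to the inverting constraint $(o';\{y_h,y'\})$.

The constraints (7) give
$$\operatorname{sgn}(y_i-x_{i+1})=\operatorname{sgn}(w_i-y_i)=\operatorname{sgn}(y_i-x_i)=-\operatorname{sgn}(y_{i-1}-x_i).$$
Wires therefore have three properties.

- **(W1)** For either $\sigma\in\{+1,-1\}$, one of the two choices of output, denoted $d_j^\sigma$, satisfies $\operatorname{sgn}(d_j^\sigma-o)=\sigma\delta_j$ in every solution.
- **(W2)** If $\delta_j=0$, then $x_j=\dots=x_{h+1}$ and all variables of the wire equal $o$.
- **(W3)** If all rail values lie in $(-1,1)$ and $\delta_j\ne0$, the constraints of the wire can be satisfied. Give the fresh variables $y_i$ and $y'$ the values $\pm1$ with the required alternating signs, and put $w_i=2y_i$.

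*Step 4: tests.* Each occurrence of an output below uses its own wire. For each literal $\ell$ of $\alpha$, create a test with
$$S=\{d_0^{+},d_0^{-},s_\ell\}. \tag{8}$$
For each term $\ell\wedge\bigwedge_{j\in J}(\beta_j=\sigma_j)$, create a test with
$$S=\{d_0^{+},s_\ell\}\cup\{d_j^{\sigma_j}: j\in J\}, \tag{9}$$
omitting $s_\ell$ if the term has no literal of $\alpha$.

Order the tests so that, for the $i$-th Boolean variable, those containing $s_\ell$ are consecutive and are immediately followed by those containing $s_{\bar\ell}$. Let $o_i$ be the segment between these two groups.

*Step 5: planarity and width.* Draw $s_\ell$, $s_{\bar\ell}$ and their switch below the bottom rail. Draw the wires side by side in the order of their tests.

Between rails $i$ and $i+1$, the last two constraints of (7) and the variable $w_i$ form a path from $x_i$ to $x_{i+1}$. Draw this path just to the left of the wire, with both of its constraints joined to $y_i$. In the lowest strip the path ends at $o'$, which is joined to the inverting constraint, if there is one, and to the test. No edges cross, and contracting each segment to a point preserves this.

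For each wire form a bag containing its own vertices, the rail segments adjacent to or above it, its test, the two segments adjacent to that test, and the relevant switch with its two variables $s_\ell,s_{\bar\ell}$. From left to right, these bags form a path decomposition of width $O(h)$.

*Step 6: correctness.* Consider a solution under $\alpha$. If $\delta_0=0$, then (W2), applied to a wire from rail $0$, makes all rails equal. By (W2) again, all wire variables equal $o$. Then (8) gives $s_\ell=o$, so the solution is constant.

For a nonconstant solution we may therefore assume $\delta_0=+1$. Choose $\beta$ with $\beta_j=\delta_j$ whenever $\delta_j\ne0$. If some term were true at $(\alpha,\beta)$, its set (9) would have one value above $o$ and none below. So $\Psi(\alpha,\beta)$ is false.

Conversely, suppose that $\Psi(\alpha,\beta)$ is false. Choose rail values in $(-1,1)$ with $\delta_0=+1$ and $\delta_j=\beta_j$ for $j\geq1$, and satisfy the wires by (W3). Put $s_\ell=o$ for true literals and $s_\ell=o-1$ for false ones. Every test contains $d_0^+>o$. Each test (8) contains $d_0^-<o$. Each test (9) contains a value below $o$, because its term is false. This is a nonconstant solution. ∎

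**Proposition 6.** Fix $\varepsilon>0$. Suppose that each line has a rational interval $[b^-,b^+]$ with $0<b^-\le b^+\le(1+\varepsilon)b^-$. It is coNP-hard to decide whether some set of at most $\kappa$ buses is $b$-perfect for all $b$ in these intervals, even for branchwidth at most $7$.

*Proof.* Let positive integers $c_1,\dots,c_m$ be an instance of the NP-complete partition problem. Fix an integer $L>1$ with $(L+1)/(L-1)\le1+\varepsilon$.

We use a system without switches, with variables $o,a,a'$ and $y_i,y_i'$ for $1\le i\le m$. All constraints have the form $(o;S)$. By Proposition 3, the only candidate set consists of the variable buses. Normalize $o=0$. Equation (2) at a constraint bus is then a linear equation in the variables of $S$. Its coefficients are the susceptances of the lines leading from that bus toward these variables. Choose the equations
$$a+a'=0,\qquad y_i+y_i'=0,\qquad \sum_i c_iy_i=0,$$
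$$\lambda_ia+La'+y_i=0,\qquad \mu_iy_i+Ly_i'+a=0,$$
where $\lambda_i,\mu_i\in[L-1,L+1]$. All other susceptances are fixed.

The equations give $y_i=(L-\lambda_i)a$ and $a=(L-\mu_i)y_i$. Hence $|y_i|=|a|$, and every choice of signs is consistent with these two relations for suitable $\lambda_i,\mu_i$. So an attack exists for some admissible $b$ exactly when $\sum_i\pm c_i=0$ is solvable.

Deleting $o,a,a'$ and the bus of the equation $\sum_i c_iy_i=0$ leaves a graph with at most one cycle in each component. Thus the treewidth is at most $6$ and the branchwidth is at most $7$. ∎

## IV. Branchwidth and sphere-cut decomposition

A rooted ***branch decomposition*** is a binary tree whose leaves correspond to the lines of $G$, with an extra root edge at the top. For a tree edge $e$, let $G_e$ be the subgraph formed by the lines below $e$. The ***middle set*** $\omega_e$ consists of the buses incident both to a line of $G_e$ and to a line outside $G_e$. The other buses of $G_e$ are ***interior***. The width of the decomposition is $\max_e|\omega_e|$, and the branchwidth is the least possible width. At the root edge, $G_e=G$ and $\omega_e=\emptyset$.

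We use three known facts.

**(F1)** If $G$ has branchwidth $k$, a decomposition of width $O(k)$ can be found in time $2^{O(k)}n$ [19], [21].

**(F2)** A connected bridgeless planar graph has a decomposition of optimal width in which every $G_e$ is drawn in a closed disk with $\omega_e$ on its boundary. Such a ***sphere-cut decomposition*** can be found in time $O(n^3)$. See [22], [23], and the statement in [15, Theorem 14].

**(F3)** Fix $k$ points on the boundary of a disk. The digraphs drawn in the disk without crossings induce only $2^{O(k)}$ different reachability relations on these points [15, Theorem 13].

If $G$ has bridges, add a path of length two parallel to each bridge, apply (F2), and discard the added lines. The width is $O(k)$, and the disk property is retained.

## V. Dynamic programming for the perfect protection problem

### A. Notations

Fix a decomposition, whose width we now denote by $k$. A ***partial solution*** at $e$ is a set $X\subseteq V(G_e)$, and its ***trace*** is $X\cap\omega_e$. If $e$ has children $e_1,e_2$, partial solutions $X_1,X_2$ at these edges are ***compatible*** when they agree on $\omega_{e_1}\cap\omega_{e_2}$.

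Both algorithms list the four partial solutions at each leaf. At every other tree edge, they form the unions of compatible pairs from the two child tables. They differ in how a table is pruned. Unions are stored as pointers, together with their cardinalities.

### B. Known reactances

**Proposition 7.** Given $Z$ and a positive rational vector $b$, a minimum $b$-perfect set can be found with $2^{O(k)}|E|$ arithmetic operations on numbers of polynomial length.

*Proof.* Fix a bus $v_0$ and add the equation $\theta_{v_0}=0$. Then $D$ is $b$-perfect exactly when the equations have only the zero solution.

For a partial solution $X$, let $W_e(X)$ be the space of vectors on $V(G_e)$ that satisfy (1) on the lines of $G_e$ incident to $X$, and also the equations of the interior buses. Define
$$\varphi_e(\theta)=(\theta|_{\omega_e},q)\in\mathbb R^{2|\omega_e|},\qquad q_v=\sum_{w:\,vw\in E(G_e)}b_{vw}(\theta_v-\theta_w).$$
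Call $X$ *viable* if $\varphi_e$ is injective on $W_e(X)$, and put $\Lambda_e(X)=\varphi_e(W_e(X))$.

Let $Y$ be a partial solution with the same trace on the subgraph formed by the remaining lines. Define its solution space $W'(Y)$ and boundary injections $q'$ in the same way. Say that $\theta'\in W'(Y)$ *matches* a pair $(t,q)$ if

- $\theta'|_{\omega_e}=t$,
- $q_v+q'_v=0$ for all $v\in Z\cap\omega_e$, and
- $t_{v_0}=0$ in case $v_0\in\omega_e$.

The pairs matched by some $\theta'$ form a subspace $\Lambda'(Y)$. A global solution consists of some $\theta\in W_e(X)$ and some $\theta'$ matching $\varphi_e(\theta)$. Hence $X\cup Y$ is $b$-perfect if and only if

1. $X$ is viable,
2. $\Lambda_e(X)\cap\Lambda'(Y)=\{0\}$, and
3. only $\theta'=0$ matches $(0,0)$.

Condition 3) does not involve $X$. Let $P(X)$ and $P'(Y)$ be the exterior products of bases of the two subspaces, the empty product being $1$. Condition 2) is equivalent to $P(X)\wedge P'(Y)\ne0$.

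To prune a table, discard the sets that are not viable. Group the others by trace and by $d=\dim\Lambda_e(X)$. Scan each group in order of nondecreasing cardinality, and keep $X$ only if $P(X)$ is linearly independent of the vectors already kept. At most $2^k\sum_d\binom{2k}{d}=8^k$ sets remain.

Suppose that $X$ is discarded and $X\cup Y$ is $b$-perfect. Then $P(X)$ is a linear combination of vectors $P(X')$ of kept sets with $|X'|\le|X|$. By linearity, one of them satisfies $P(X')\wedge P'(Y)\ne0$. So $X'\cup Y$ is $b$-perfect.

It follows by induction that the part of any $b$-perfect set in $G_e$ can be replaced by a table entry with the same trace, preserving perfection and not increasing the size. For the induction step, make the replacement at $e_1$, then at $e_2$, and then apply the previous paragraph. At the root, viability means $b$-perfection. A smallest root entry is therefore optimal.

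It remains to bound the cost. For viable $X_1,X_2$, the space $W_e(X_1\cup X_2)$ is isomorphic to a subspace of $\Lambda_{e_1}(X_1)\oplus\Lambda_{e_2}(X_2)$. This subspace is defined by agreement of the angles on shared buses and by the equations of the newly interior buses. Viability and $\Lambda_e$ are thus computed by linear algebra in dimension at most $4k$.

There are at most $64^k$ pairs, and each exterior product has at most $4^k$ coordinates. Each of the $O(|E|)$ tree edges therefore costs $2^{O(k)}$ operations. Store each $\Lambda_e(X)$ in reduced echelon form. It is a linear image of the kernel of a rational matrix of polynomial size, so this form has polynomial length. ∎

**Remark 2.** Full measurement is not needed. The proof only uses that each equation is a line flow or a bus injection, and that its presence is decided by the protection of the ends of that line, or of that bus. It therefore solves the exact full-rank placement problem for any set of flow and injection meters, also with nonnegative bus costs.

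The exponent is optimal under ETH already for $Z=\emptyset$. Indeed, the reduction in [1] from planar vertex cover has linear size, planar graphs have branchwidth $O(\sqrt n)$, and planar vertex cover has no $2^{o(\sqrt n)}$ algorithm under ETH [24]. □

### C. Unknown reactances

**Proposition 8.** A minimum universal set can be found in time $2^{2^{O(k\log k)}}|E|$.

*Proof.* A *partial attack* on $X$ is a vector on $V(G_e)$, possibly constant, for which every bus of $X$ is flat in $G_e$ and every interior bus of $Z$ is flat or intermediate. Its *record* consists of

- the weak order that it induces on $\omega_e$;
- two bits for each bus of $\omega_e$, saying whether that bus has a higher neighbor in $G_e$ and whether it has a lower one;
- one bit saying whether some line of $G_e$ has unequal ends.

There are $2^{O(k\log k)}$ records. The *type* of $X$ is its trace together with the set of records of its partial attacks.

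The type of $X_1\cup X_2$ can be computed from the types of $X_1$ and $X_2$ in time $2^{O(k\log k)}$. Enumerate a record of each, and a weak order on $\omega_{e_1}\cup\omega_{e_2}$ that restricts to the two recorded orders. Combine corresponding bits by disjunction. Accept if the two bits agree at every newly interior bus of $Z$, and then restrict the data to $\omega_e$.

Every partial attack on the union clearly yields an accepted choice. Conversely, given an accepted choice, realize its weak order by real numbers. Apply an increasing bijection of $\mathbb R$ to each of the two partial attacks, so that it takes these values on its middle set. No comparison changes, and the two vectors now glue to a partial attack with the required record.

It thus suffices to keep one smallest partial solution of each type that occurs. By Proposition 1, a set at the root is universal exactly when none of its records has the last bit set. There are $2^{2^{O(k\log k)}}$ types, which gives the bound. ∎

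**Proposition 9.** On a sphere-cut decomposition, the same algorithm runs in time $2^{2^{O(k)}}|E|$.

*Proof.* We show that only $2^{2^{O(k)}}$ types occur. For a partial attack $\theta$, draw an arc from $u$ to $v$ whenever $uv\in E(G_e)$ and $\theta_u\le\theta_v$. The *pattern* of $\theta$ consists of the reachability relation of this digraph on $\omega_e$, together with the bits of its record. By (F3), there are $2^{O(k)}$ patterns.

Say that a weak order on $\omega_e$ *fits* a pattern if it ties mutually reachable buses, and places $u$ strictly below $v$ whenever $u$ reaches $v$ but $v$ does not reach $u$. The order induced by $\theta$ fits its own pattern, because a directed path between equal values can be reversed.

Conversely, every fitting order is induced by a partial attack with the same bits. To see this, consider the strong components of the digraph, partially ordered by reachability. Assign numbers realizing the fitting order to the components that meet $\omega_e$. Then assign numbers to the other components one at a time, each strictly above all assigned predecessors and strictly below all assigned successors. Transitivity guarantees that this is possible. The new vector has the same comparison as $\theta$ across every line, so it is a partial attack with the same bits.

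Hence the records of $X$ are determined by its set of patterns. There are at most $2^k\cdot2^{2^{O(k)}}$ types, and the time $2^{O(k\log k)}$ for combining two of them is absorbed in the bound. ∎

## VI. Case study

The following family shows that the choice of model can change the optimum by a factor linear in $n$. Take $m$ copies of $K_{2,3}$, each with sides $\{z_1,z_2\}$ and $\{c,u_1,u_2\}$, and identify all copies of $c$. Let $Z$ consist of all copies of $z_1$ and $z_2$. The network is planar, has branchwidth $2$, and has $n=4m+1$ buses.

By the computation in Proposition 2, the single bus $c$ is $b$-perfect unless some copy satisfies
$$b_{u_1z_1}b_{u_2z_2}=b_{u_1z_2}b_{u_2z_1}.$$
So one protected bus suffices for almost all reactances.

Now give every line susceptance $1$. If a copy has no protected bus other than $c$, put $\theta_{u_1}=1$ and $\theta_{u_2}=-1$ in that copy, and $\theta=0$ elsewhere. This is an attack, so at least $m$ buses are needed. On the other hand, protecting every $z_1$ gives all neighbors of each $z_2$ the value $\theta_c$, and then (2) gives $z_2$ that value too. Hence the minimum universal set has exactly $m=(n-1)/4$ buses.

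The weakness of the design $\{c\}$ is not confined to exact equality. If one of the four susceptances above is changed by $\eta$, the same $\theta$ still falsifies flows by about one unit, while it violates (2) by only $|\eta|$.

## VII. Conclusion

With zero-injection buses, perfect protection is independent of the reactances, in a network and after all non-disconnecting line outages, precisely when there is no $K_{2,3}$ minor. For general networks, small branchwidth still gives a single exponential algorithm if the reactances are known. Protection against all reactances requires a second exponential under ETH, and sphere-cut decompositions save exactly the logarithmic factor in its top exponent. For narrow intervals, bounded branchwidth does not give a polynomial algorithm unless P = NP. The algorithms have not been implemented and their constants have not been optimized. How far the different optima lie apart on real transmission networks remains to be measured.

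## Appendix: Proof of Lemma 1

We use induction on $n=|V|\geq 2$.

*Cut vertices.* Suppose that $G=G_1\cup G_2$, where $G_1$ and $G_2$ are smaller connected graphs sharing only a bus $x$. Their islands are the nonempty intersections with the islands of $G$, so their numbers satisfy $p_1+p_2=p+1$. If $p_1=1$, every bus of $R$ is intermediate in $G_2$, and induction applies. The case $p_2=1$ is symmetric. Otherwise each bus of $R\setminus\{x\}$ is intermediate in its own part, and
$$|R|\le(p_1-2)+(p_2-2)+1=p-2 .$$

*Small graphs.* Let $n\le4$. The highest and lowest islands contain no bus of $R$. An island containing two buses of $R$ has at least three buses, which would force $n\ge5$. So each of the other $p-2$ islands contains at most one bus of $R$.

*Reduction to a polygon.* A 2-connected graph with no $K_{2,3}$ minor is outerplanar or equals $K_4$. Indeed, if it is not outerplanar, it contains a subdivision of $K_4$, and a subdivided edge or an additional bus would produce a $K_{2,3}$ minor. We may therefore assume that $G$ is 2-connected and outerplanar. Add lines, without changing $F$, until $G$ is a triangulated polygon. The hypotheses are preserved, and there are $n-2$ triangles.

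*Counting triangles.* For an island $K$, let $c_K\ge1$ be the number of maximal runs of its buses along the polygon. The induced graph $G[K]$ is connected. If it has $m_K$ edges, then it has $f_K=m_K-|K|+1$ bounded faces. These are exactly the triangles of $G$ with all corners in $K$, because no cycle of $G$ encloses a bus.

Exactly $|K|-c_K$ edges of $G[K]$ are polygon sides. Each side lies in one triangle and each chord lies in two. Hence the number of triangles with at least two corners in $K$ is
$$2m_K-(|K|-c_K)-2f_K=|K|-2+c_K .$$
The number of triangles with corners in three different islands is therefore
$$r=n-2-\sum_K(|K|-2+c_K)=p-2-\sum_K(c_K-1).$$
Each such triangle has exactly one corner of middle value. So at most $r$ buses of $R$ are middle corners. Let $R_K$ be the set of the remaining buses of $R$ in $K$. It suffices to prove that $|R_K|\le c_K-1$.

*The remaining buses.* Let $v\in R_K$. Its neighbors, in their order around $v$, form a path. Choose a higher neighbor and a lower neighbor as close together as possible on this path. They are not consecutive, since $v$ is not a middle corner. Any neighbor $w$ between them has the value of $v$, and so lies in $K$. The chord $vw$ separates the two chosen neighbors. Thus $v$ is adjacent to two different components of $G-K$.

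The graph $G-K$ has at most $c_K$ components. Form a multigraph on these components, with one edge for each $v\in R_K$ joining two components adjacent to $v$. If $|R_K|\ge c_K$, this multigraph has a cycle. It yields a cycle $C$ of $G$ that meets $K$ in at least two buses, all of them in $R_K$ and no two of them consecutive on $C$.

Take a shortest path of lines in $F$ joining two different buses of $C\cap K$. Its interior avoids $C$. It has length at least two, because no line of $F$ has both ends in $R$. Together with $C$, it forms a subdivision of $K_{2,3}$, a contradiction. Hence $|R_K|\le c_K-1$, and
$$|R|\le r+\sum_K(c_K-1)=p-2. \qquad ∎$$

## References

[1] K. C. Sou and J. Lu, "Relaxed connected dominating set problem with application to secure power network design," arXiv:1603.04996, 2016.

[2] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," in *ACM CCS*, 2009.

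[3] G. Dán and H. Sandberg, "Stealth attacks and protection schemes for state estimators in power systems," in *IEEE SmartGridComm*, 2010.

[4] J. E. Dunbar, J. W. Grossman, J. H. Hattingh, S. T. Hedetniemi, and A. A. McRae, "On weakly connected domination in graphs," *Discrete Math.*, vol. 167/168, 1997.

[5] G. R. Krumpholz, K. A. Clements, and P. W. Davis, "Power system observability: a practical algorithm using network topology," *IEEE Trans. Power App. Syst.*, vol. 99, 1980.

[6] K. C. Sou, "Protection placement for state estimation measurement data integrity," arXiv:1811.05156, 2018.

[7] T. W. Haynes, S. M. Hedetniemi, S. T. Hedetniemi, and M. A. Henning, "Domination in graphs applied to electric power networks," *SIAM J. Discrete Math.*, vol. 15, 2002.

[8] R. J. Duffin, "Topology of series-parallel networks," *J. Math. Anal. Appl.*, vol. 10, 1965.

[9] E. B. Curtis, D. Ingerman, and J. A. Morrow, "Circular planar graphs and resistor networks," *Linear Algebra Appl.*, vol. 283, 1998.

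[10] V. Klee, R. Ladner, and R. Manber, "Signsolvability revisited," *Linear Algebra Appl.*, vol. 59, 1984.

[11] J. Opatrny, "Total ordering problem," *SIAM J. Comput.*, vol. 8, 1979.

[12] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*, Academic Press, 1977.

[13] F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh, "Efficient computation of representative families with applications in parameterized and exact algorithms," *J. ACM*, vol. 63, 2016.

[14] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, "Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth," *Inform. Comput.*, vol. 243, 2015.

[15] M. Bonamy, Ł. Kowalik, J. Nederlof, M. Pilipczuk, A. Socała, and M. Wrochna, "On directed feedback vertex set parameterized by treewidth," arXiv:1707.01470, 2017.

[16] M. Lampis and V. Mitsou, "Treewidth with a quantifier alternation revisited," in *IPEC*, 2017.

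[17] J. Focke, F. Frei, S. Li, D. Marx, P. Schepper, R. Sharma, and K. Węgrzycki, "Hitting meets packing: how hard can it be?" arXiv:2402.14927, 2024.

[18] S. Poljak and J. Rohn, "Checking robust nonsingularity is NP-hard," *Math. Control Signals Systems*, vol. 6, 1993.

[19] N. Robertson and P. D. Seymour, "Graph minors. X. Obstructions to tree-decomposition," *J. Combin. Theory Ser. B*, vol. 52, 1991.

[20] L. J. Stockmeyer, "The polynomial-time hierarchy," *Theoret. Comput. Sci.*, vol. 3, 1976.

[21] T. Korhonen, "A single-exponential time 2-approximation algorithm for treewidth," in *IEEE FOCS*, 2021.

[22] P. D. Seymour and R. Thomas, "Call routing and the ratcatcher," *Combinatorica*, vol. 14, 1994.

[23] F. Dorn, E. Penninkx, H. L. Bodlaender, and F. V. Fomin, "Efficient exact algorithms on planar graphs: exploiting sphere cut decompositions," *Algorithmica*, vol. 58, 2010.

[24] M. Cygan et al., *Parameterized Algorithms*, Springer, 2015, ch. 14.
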